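# Oscillation of SUMT Trajectories in Convex Programs with Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick and Witzgall proved that the logarithmic SUMT trajectory of a convex program with quadratic data converges to the analytic center of the optimality region, provided that region is nonempty and bounded and Slater's condition holds. Under the same assumptions, we determine how indirect this approach can be. For a fixed number $m$ of constraints and $n$ variables, the largest number of times that a trajectory can cross a hyperplane is of exact order $n^m$, even if the hyperplane must contain the limit. The worst-case total curvature is also of exact order $n^m$. For dual trajectories and fixed $m\ge2$, the number of crossings is of exact order $n^{m-1}$. For fixed $n\ge 2$, the number of primal crossings is of exact order $m^{n-1}$, and linear programs attain that order.

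A second construction gives oscillations that are large on the scale of the feasibility region. For fixed odd $m\ge5$, the projection of the trajectory onto an optimal segment of length one can travel a distance of order $n^{(m-1)/2}$. Following that trajectory, with all constraint values correct within a prescribed factor, takes at least the same order of polynomial arcs of bounded degree.

**Keywords:** analytic center, barrier function, central path, lower bound, quadratic constraints, rank-integrity, SUMT, total curvature.

## 1. Introduction

By a "*quadratic program*" we mean a problem

$$(1.1)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m,\quad x\in R^n,$$

in which $f$ is convex, the $g_i$ are concave, and all are polynomials of degree at most two. Constraints may be redundant or repeated. We write $X^F$ and $X^*$ for the feasibility and optimality regions, and we always assume that

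(1.2) *$X^*$ is nonempty and bounded, and all $g_i$ are positive at some common point.*

The Sequential Unconstrained Minimization Technique (SUMT) of Fiacco and McCormick [9] minimizes

$$L(x,r)=f(x)-r\sum_{i=1}^m\ln g_i(x)$$

for decreasing values of $r>0$. The minimizers $x(r)$ form the "*primal trajectory*", or central path. The multipliers $u_i(r)=r/g_i[x(r)]$ form the "*dual trajectory*".

Quadratic programs are the principal nonlinear examples of what McCormick and Witzgall call rank-integrity. Their results [12, (1.7), (4.6), (5.3)] give the following.

(1.3) *The minimizer $x(r)$ exists, is unique, and is continuous in $r$. As $r\to0$, it converges to the analytic center of $X^*$, that is, to the unique maximizer over $X^*$ of the product of those $g_i$ which do not vanish identically there.*

We ask how far (1.3) can be strengthened to say that the trajectory approaches its limit in an orderly way. How often can it pass from one side of the analytic center to the other? How much can it turn, and how far can it travel?

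For general smooth convex data there is no bound; see the examples of Gilbert, Gonzaga, and Karas [10] and, for other barriers, Bolte and Pauwels [4]. For quadratic data the trajectory is algebraic, so bounds in terms of $m$ and $n$ exist. Dedieu, Malajovich, and Shub [5] and De Loera, Sturmfels, and Vinzant [6] derived such bounds for linear programs. Hoşten, Shankar, and Torres [11] studied the degree of the curve for semidefinite programs and for quadratic objectives under linear constraints. Nie and Ranestad [14] computed the algebraic degree of the optimal solution under quadratic constraints. These degrees count complex solutions, and do not say how many can lie on the one real arc that SUMT follows.

The lower bounds known to us come from linear programming. Deza, Nematollahi, Peyghami, and Terlaky [7] bent the trajectory by repeating constraints. Deza, Terlaky, and Zinchenko [8] obtained total curvature of order $m$ and conjectured that this is the worst case. Allamigeon, Benchimol, Gaubert, and Joswig [1] refuted the conjecture with curvature exponential in $m$, in dimension proportional to $m$; see also [3]. Under linear constraints, however, the number of crossings and the total curvature are at most $2^{O(m)}$, whatever the dimension.

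Quadratic constraints behave differently. Our first theorem shows that the order of the complex count is attained on the trajectory itself. For $n>m$, a trajectory can cross a hyperplane through its own limit

$$2^{m-1}\left\lfloor \frac{n-1}{m}\right\rfloor^m$$

times, whereas no hyperplane is crossed more than $2^{m-1}\binom{m+n-1}{m}$ times. The proof splits a repeated constraint into slightly different copies. The ratio of their slacks records the existing oscillations, and new variables oscillate many times during each of them. A linear version of this device gives total curvature of order $m^2$ for linear programs in three variables, so the conjecture of [8] already fails in that dimension.

The oscillations obtained by splitting are minute compared with $X^F$. Our second theorem gives large ones, with exponent $(m-1)/2$ in place of $m$. Its proof borrows from [1] the use of a large parameter and of a difference of exponents that is folded from level to level. Here two quadratic constraints suffice to produce arbitrarily many folds.

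Section 2 contains the upper bounds. Sections 3 and 4 present the two splitting constructions, and Section 5 collects them in the first theorem. The example with large oscillations is analyzed in Section 6 and yields the second theorem in Section 7.

## 2. Sign Changes and Total Curvature

A function of one variable "*has $N$ sign changes*" if it takes nonzero values of alternating sign at some $N+1$ increasing arguments; it may have more. Crossings of a hyperplane are sign changes of an affine function along the trajectory. The "*total curvature*" of a curve is the supremum, over all inscribed polygons, of the sum of the angles between successive edge vectors. Put

$$(2.1)\qquad E=E(m,n)=2^{\min(m-1,\,n)}\binom{m+n-1}{m}.$$

This section adapts the method of [5]. A polynomial in $(x,u)$ has "*bidegree*" $(a,b)$ if its degree is at most $a$ in $x$ and at most $b$ in $u$. We use the multihomogeneous Bézout theorem [13]: a system of $n+m$ equations of bidegrees $(a_i,b_i)$ has at most as many isolated solutions in $\mathbb C^n\times\mathbb C^m$ as the coefficient of $\alpha^n\beta^m$ in $\prod_i(a_i\alpha+b_i\beta)$.

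(2.2) *If $G$ has bidegree $(a,b)$, then $G[x(r),u(r)]$ either vanishes identically or has at most $(a+bm/n)E$ zeros $r>0$.*

**Proof.** Let $F(x,u)=0$ denote the $n+m-1$ equations

$$\nabla f(x)-\sum_i u_i\nabla g_i(x)=0,\qquad u_ig_i(x)-u_1g_1(x)=0\quad(i=2,\dots,m).$$

The first $n$ have bidegree $(1,1)$ and the others $(2,1)$. The map $\Phi=(F,u_1g_1)$ sends $[x(r),u(r)]$ to $(0,r)$.

The Hessian of $L(\cdot,r)$ at $x(r)$ is positive definite. Indeed, a null vector would be annihilated by the Hessians of $f$ and of all $g_i$. It would be orthogonal to all $\nabla g_i[x(r)]$, and hence to $\nabla f[x(r)]$. Then $L(\cdot,r)$ would be constant on a line through $x(r)$, contrary to uniqueness.

After row operations, this Hessian is the Schur complement of the block $\operatorname{diag}(g_i)$ in the Jacobian of $\Phi$. Thus $\Phi$ is locally biholomorphic at every trajectory point. It follows that the trajectory is analytic, and that the nearby complex solutions of $F=0$ are exactly its continuation to complex $r$.

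If $G$ does not vanish identically on the trajectory, its zeros there are therefore distinct isolated solutions of $F=G=0$. Their number is at most the coefficient of $\alpha^n\beta^m$ in

$$(\alpha+\beta)^n(2\alpha+\beta)^{m-1}(a\alpha+b\beta).$$

Each contributing term contains the factor 2 at most $\min(m-1,n)$ times. The claim follows from $\binom{m+n-1}{m-1}=\frac mn\binom{m+n-1}{m}$. □

(2.3) *The total curvature of the primal trajectory is at most $3\pi mE$.*

**Proof.** For $v\in R^n$, let $G$ be the Jacobian determinant of $(F,v^Tx)$. The bidegrees of these $n+m$ functions add up to $(n+2m-1,\ n+m-1)$. Each term of the determinant involves $n$ derivatives in $x$ and $m$ in $u$, so $G$ has bidegree $(2m-1,\ n-1)$. On the trajectory, the chain rule gives $G=v^Tx'(r)\det\Phi'$. By (2.2), the function $v^Tx'(r)$ has at most $3mE$ sign changes.

Fix an inscribed polygon, and choose $v$ uniformly on the unit sphere. The angle between two successive edges is $\pi$ times the probability that their scalar products with $v$ have opposite signs. By the mean value theorem, for almost every $v$ there are at most $3mE$ such reversals. Taking expectations completes the proof. □

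(2.4) *If an affine function has $N\ge1$ sign changes along a primal trajectory, then, for any $\varepsilon>0$, a linear change of variables makes the total curvature at least $\pi(N-1)-\varepsilon$.*

**Proof.** Trajectories transform along with the variables. Choose coordinates in which the function is $x_1$ plus a constant, and inscribe the polygon through the $N+1$ points of alternating sign. As the first coordinate is stretched, the edge directions tend alternately to the two directions of the first axis. Each of the $N-1$ angles tends to $\pi$. □

If all constraints are linear, $n$ may be replaced by $\min(m,n)$ in the bounds on primal sign changes and curvature. To see this, minimize $f$ over the directions orthogonal to all constraint gradients. By (1.2) the minimizer is unique, and it depends affinely on the remaining variables. The trajectory is thus an affine image of one in at most $m$ variables, and the bounds on the sign changes of affine functions and of their derivatives carry over. Since $E(m,m)\le8^m$, unbounded growth in $n$ requires curved constraints.

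## 3. Examples with Few Constraints

Both splitting constructions use two elementary observations.

(3.1) *Let a convex function have a unique minimizer $\hat x$ and be finite near $\hat x$. If convex functions converge to it uniformly near $\hat x$, then their minimizers converge to $\hat x$.*

Indeed, on any small sphere about $\hat x$, the approximating functions eventually exceed their values at $\hat x$. Convexity then confines their minimizers to the enclosed ball.

(3.2) *Let a continuous function $\tau(r)$ be alternately above $\sigma>0$ and below $-\sigma$ at $N+1$ increasing arguments. If $R$ has $\mu$ sign changes on $[-\sigma,\sigma]$, then $R[\tau(r)]$ has $\mu N$ sign changes at arguments where $|\tau(r)|\le\sigma$.*

Indeed, choose $\mu+1$ points at which $R$ alternates. On each of its $N$ passages, $\tau$ visits these points in order, alternately upward and downward.

Fix $m\ge1$ and $\nu\ge1$. We start from the following program in $\nu+1$ variables, whose single constraint is listed $m$ times:

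$$(3.3)\qquad \text{Minimize }\sum_{k=1}^{\nu+1}kx_k^2\quad\text{subject to}\quad g(x)=1+\sum_{k=1}^{\nu+1}(2x_k-x_k^2)\ge0 .$$

With $\lambda=mr/g[x(r)]$, stationarity gives $x_k(r)=\lambda/(\lambda+k)$. Hence $1<g[x(r)]<\nu+2$, and $\lambda$ passes continuously from $0$ to $\infty$. By partial fractions, every function

$$\frac{\lambda P(\lambda)}{\prod_{k=1}^{\nu+1}(\lambda+k)},\qquad \deg P\le\nu,$$

is a linear form in $x(r)$. Choosing $P$ with $\nu$ simple positive roots gives a linear form with $\nu$ sign changes.

The next proposition multiplies that number without lengthening the list of constraints.

(3.4) *Suppose that all constraints of a quadratic program are strictly concave and equal to 1 at the origin, and that one of them, $g$, is listed $p+1\ge2$ times. Suppose that a linear form $\psi$ has $N\ge1$ sign changes along the trajectory. Then one can add $\nu$ variables $y$, and replace the copies of $g$ by one constraint $g'$ and $p$ copies of a constraint $g''$, so that*

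*(i) all constraints are again strictly concave and equal to 1 at the origin;*

*(ii) the sum of all listed constraints decreases by a positive definite quadratic form in $y$;*

*(iii) $g''-g'$ has $2N$ sign changes along the new trajectory;*

*(iv) some linear form in $y$ has $2\nu N$ sign changes along the new trajectory.*

*The objective is unchanged, and each remaining constraint is modified only by subtracting a small positive multiple of $\|y\|^2$.*

**Proof.** Choose $\delta>0$ smaller than $|\psi|$ at all $N+1$ points of alternation, and put

$$\varphi=\psi\,(\psi-\delta).$$

This quadratic vanishes at the origin and is positive at those points. Between any two consecutive ones, the trajectory has a point with $\psi=\delta/2$, where $\varphi<0$. Hence $\varphi[x(r)]$ alternates in sign at certain values $r_0<\dots<r_{2N}$.

For small $\varepsilon>0$ define

$$g'=g-p\varepsilon\varphi-p\varepsilon^2\sum_{k=1}^{\nu}(y_k^2-2y_k),\qquad
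g''=g+\varepsilon\varphi-\varepsilon^2\sum_{k=1}^{\nu}(ky_k^2+2y_k).$$

Both are strictly concave in $(x,y)$ and equal to 1 at the origin, so (1.2) holds. Moreover,

$$g'+pg''=(p+1)g-p\varepsilon^2\sum_k(k+1)y_k^2 .$$

For the moment, leave the remaining constraints as they are.

Let $\rho=g''/g'>0$ along the new trajectory. Stationarity in $y_k$ reads $\rho(y_k-1)+ky_k+1=0$, so that

$$(3.5)\qquad y_k=\frac{\rho-1}{\rho+k}.$$

In particular, $|y_k|<1$ for every $\varepsilon$.

Fix $r=r_i$ and hold $y$ at its trajectory value. As $\varepsilon\to0$, the new function $L$, regarded as a function of $x$, converges uniformly near $x(r_i)$ to the old one. By (3.1), the $x$-part of the new trajectory point tends to $x(r_i)$. Since

$$g''-g'=\varepsilon\,[(p+1)\varphi(x)+O(\varepsilon)],$$

we can fix $\varepsilon$ so small that $g''-g'$, and with it $\rho-1$, alternates in sign at $r_0,\dots,r_{2N}$. This gives (iii).

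Choose $0<\sigma<\min_i|\rho(r_i)-1|$. By (3.5), every function

$$\frac{(\rho-1)P(\rho)}{\prod_{k=1}^{\nu}(\rho+k)},\qquad\deg P\le\nu-1,$$

is a linear form in $y(r)$. Choose $P$ so that this function has $\nu$ simple zeros in $(1-\sigma,1+\sigma)$. Then (3.2), with $\tau=\rho-1$, gives (iv).

Finally, subtract $\eta\|y\|^2$ from each remaining constraint. This secures (i) and (ii). Statements (iii) and (iv) involve strict inequalities at finitely many values of $r$, so by (3.1) they persist for small $\eta>0$. □

(3.6) *For $n\ge m\nu+1$ there is a quadratic program with $m$ strictly concave constraints whose primal and dual trajectories both converge to zero, and for which a linear form has $2^{m-1}\nu^m$ sign changes along the primal trajectory. If $m\ge2$, then $u_{m-1}(r)-u_m(r)$ has $(2\nu)^{m-1}$ sign changes.*

**Proof.** Apply (3.4) to (3.3) successively with $p=m-1,\dots,1$, each time splitting the constraint that is still repeated. This uses $m\nu+1$ variables and produces $\nu(2\nu)^{m-1}$ sign changes. If further variables are required, subtract their squares from every constraint; they vanish on the trajectory.

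Number the constraints $g'$ and $g''$ of the last step $m-1$ and $m$. The difference of their multipliers has the sign of $g''-g'$, so (3.4.iii) gives the dual count.

The optimality region consists of the feasible points whose first $\nu+1$ coordinates vanish. By (3.4.ii), $\sum_i g_i\le m$ on that region, with equality only at the origin, where all $g_i=1$. The inequality of the arithmetic and geometric means shows that the origin is the analytic center. By (1.3), $x(r)\to0$, and consequently $u(r)\to0$. □

For $m\ge2$, the oscillating form involves only coordinates along the optimality region. It is thus the projection of the trajectory onto the affine hull of $X^*$ that keeps passing from one side of the analytic center to the other.

## 4. Examples with Few Variables

In Section 3, each step used one copy of a constraint and many variables. The roles can be exchanged, and then linear data suffice.

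(4.1) *Suppose that a linear program satisfies (1.2), has a bounded feasibility region, and lists a constraint $g$ a total of $W\ge\mu+1$ times, where $\mu\ge1$. Suppose that an affine function $\psi$ has $N\ge1$ sign changes along its trajectory. Then there is another such linear program, with one more variable $y$ and equally many constraints, which lists a constraint $W-\mu$ times and for which $y(r)$ has $\mu N$ sign changes.*

**Proof.** Put $w_0=W-\mu$ and $w_1=\dots=w_\mu=1$. Fix distinct nonzero numbers $b_0,\dots,b_\mu$ with $\sum w_ib_i=0$. Replace the copies of $g$ by $w_i$ copies of

$$\tilde g_i(x,y)=g(x)+\varepsilon b_i\psi(x)+a_iy,\qquad i=0,\dots,\mu,$$

where $a\ne0$ satisfies $\sum w_ia_i=0$ and will be chosen last.

We have $\sum w_i\tilde g_i=Wg$, and the $a_i$ take both signs. The new feasibility region is therefore bounded. For small $\varepsilon$ it has a Slater point with $y=0$.

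Concavity of the logarithm gives

$$\sum_iw_i\ln[g(x)+\varepsilon b_i\psi(x)]\ \le\ \max_y\sum_iw_i\ln\tilde g_i(x,y)\ \le\ W\ln g(x)$$

whenever the left side is defined. Thus, after minimization over $y$, the new function $L$ converges to the old one as $\varepsilon\to0$, locally uniformly in $x$ and *uniformly in $a$*.

By (3.1), we can fix $\varepsilon>0$ and $\sigma>0$, both independent of $a$, such that along the new trajectory

$$\tau(r)=\varepsilon\,\psi[x(r)]/g[x(r)]$$

is alternately above $\sigma$ and below $-\sigma$ at the $N+1$ original values of $r$. We may also require $\sigma\max|b_i|<1$.

By partial fractions, we can now choose $a$ so that

$$R(\tau)=\sum_{i=0}^{\mu}\frac{w_ia_i}{1+b_i\tau}$$

has $\mu$ simple zeros in $(-\sigma,\sigma)$, one of them at $0$. The condition $R(0)=0$ is precisely $\sum w_ia_i=0$.

The number $y(r)$ maximizes the strictly concave function $y\mapsto\sum w_i\ln\tilde g_i[x(r),y]$. When $|\tau(r)|\le\sigma$, this function is defined at $y=0$ and has derivative $R[\tau(r)]/g[x(r)]$ there. Hence $y(r)$ has the sign of $R[\tau(r)]$, and (3.2) applies. □

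(4.2) *For $m>n\ge2$ there is a linear program with $m$ constraints in $n$ variables along whose trajectory a coordinate has $\lfloor(m-2)/(n-1)\rfloor^{n-1}$ sign changes.*

**Proof.** Minimize $x\in R$ subject to $x\ge0$ and $m-1$ copies of $1-x\ge0$. The trajectory is not constant, so some affine function has one sign change. With $\mu=\lfloor(m-2)/(n-1)\rfloor$, there are enough copies to apply (4.1) $n-1$ times. □

## 5. Oscillation of Primal and Dual Trajectories

Consider all quadratic programs (1.1) satisfying (1.2), for given $m$ and $n$. Let $S(m,n)$ and $S^*(m,n)$ be the largest numbers of sign changes of an affine function along a primal and a dual trajectory, respectively. Let $K(m,n)$ be the supremum of the total curvatures of the primal trajectories.

(5.1) **Theorem 1:** *Let $m\ge1$ and $n\ge2$, and let $E$ be given by (2.1).*

*(i) $S\le E$, $\ S^*\le mE/n$, and $\ \pi(S-1)\le K\le3\pi mE$.*

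*(ii) If $n>m$ and $\nu=\lfloor(n-1)/m\rfloor$, then $S\ge2^{m-1}\nu^m$ and, for $m\ge2$, $S^*\ge(2\nu)^{m-1}$. These numbers of crossings occur for hyperplanes through the limits of the trajectories.*

*(iii) If $m>n$, then $S\ge\lfloor(m-2)/(n-1)\rfloor^{n-1}$, already for linear programs.*

*In particular, for fixed $m$,*

$$S=\Theta(n^m),\qquad K=\Theta(n^m),\qquad\text{and, if } m\ge2,\quad S^*=\Theta(n^{m-1}).$$

*For fixed $n$, $S=\Theta(m^{n-1})$. In all cases, with $k=\min(m,n-1)$,*

$$(5.2)\qquad \Big(\frac{m+n}{5k}\Big)^k\le S(m,n)\le\Big(\frac{11(m+n)}{k}\Big)^k .$$

**Proof.** Part (i) follows from (2.2)–(2.4), part (ii) from (3.6), and part (iii) from (4.2). The orders of growth follow by comparison with (2.1).

For the upper bound in (5.2), note that

$$E\le4^k\binom{m+n-1}{k}\le\Big(\frac{4e(m+n)}k\Big)^k.$$

For the lower bound, if $n>m$, then $m+n\le3\nu k$. If $m>n$, then $m+n\le5\mu k$ with $\mu=\lfloor(m-2)/k\rfloor$. If $m=n$, the left side of (5.2) is less than 1, while $S\ge1$ follows from (3.6) with $m-1$ constraints by appending the constraint $1\ge0$. □

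## 6. An Example with Large Oscillations

Total curvature can be inflated by stretching a coordinate. We now look for oscillations that are large relative to the feasibility region, a property that no affine change of variables affects.

Fix integers $d\ge2$ and $\nu\ge2$, and a large number $B$. Put

$$J=2\nu-1,\qquad h_j=(2J)^{d-j}\quad(1\le j\le d),\qquad T=Jh_1 .$$

A "*node*" is a pair $(j,e)$ with $1\le j\le d$ and $e\in\{0,1\}$, except that $(d,1)$ is omitted. Each node has $\nu$ variables $y_{jek}$, $0\le k<\nu$, and there is one further variable $z$. Summing over the nodes of level $j$ and over $k$, define

$$Q_{j-1,0}=\sum_{e,k}B^{kh_j}\,y_{jek}^2,\qquad Q_{j-1,1}=\sum_{e,k}B^{-(k+1-e)h_j}\,y_{jek}^2\qquad(1\le j\le d),$$

and put $Q_{d0}=0$. The program is

$$(6.1)\qquad\begin{array}{ll}\text{Minimize}&Q_{01}\quad\text{subject to}\\[2pt]
&z\ge0,\\[2pt]
&g_{00}=1-z^2-Q_{00}\ge0,\\[2pt]
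&g_{je}=\sum_ky_{jek}-Q_{je}\ge0\quad\text{for every node }(j,e).\end{array}$$

It has $m=2d+1$ constraints and $n=1+(m-2)\nu$ variables.

The constraints of each level bound the variables of the next. Thus $X^F$ is bounded, and $0\le z\le1$ there. A Slater point is obtained by taking $z=1/2$ and small positive values of $y$ that decrease fast enough from level to level. The objective vanishes at a feasible point only if all $y_{jek}$ do, so

$$X^*=\{(z,y):0\le z\le1,\ y=0\}.$$

The analytic center maximizes $z(1-z^2)$. By (1.3), $z(r)\to1/\sqrt3$.

We first derive exact relations along the trajectory. Write $s_{je}=g_{je}[x(r)]$, including $s_{00}$, and put $s_{01}=r$. Define

$$\omega_{je}=1+\frac{Q_{je}}{s_{je}},\qquad
D_{jek}=\frac{B^{kh_j}}{s_{j-1,0}}+\frac{B^{-(k+1-e)h_j}}{s_{j-1,1}} .$$

Stationarity gives $y_{jek}=1/(2s_{je}D_{jek})$. At a node we also have $\omega_{je}=\sum_ky_{jek}/s_{je}$. Consequently

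$$(6.2)\qquad 2\omega_{je}s_{je}^2=\sum_kD_{jek}^{-1},\qquad \sum_kD_{jek}\,y_{jek}^2=\tfrac12\omega_{je}.$$

Let $\theta_{je}\in[0,1]$ be the share of the last sum that comes from the first terms of the $D_{jek}$. Explicitly,

$$(6.3)\qquad\theta_{je}=\sum_k\frac{D_{jek}^{-1}}{\sum_lD_{jel}^{-1}}\cdot\frac{B^{kh_j}/s_{j-1,0}}{D_{jek}} .$$

Then $\omega_{d0}=1$ and, summing over the nodes of level $j$,

$$(6.4)\qquad\omega_{j-1,0}=1+\tfrac12\sum_e\theta_{je}\,\omega_{je},\qquad
\omega_{j-1,1}=1+\tfrac12\sum_e(1-\theta_{je})\,\omega_{je}.$$

By downward induction, the $\omega_{je}$ of each level sum to at most 4. Hence $1\le\omega_{je}\le3$.

Stationarity in $z$ gives $s_{00}=2z^2$. Since $\omega_{00}=(1-z^2)/s_{00}$, we obtain

$$(6.5)\qquad z=(1+2\omega_{00})^{-1/2},\qquad 2/7\le s_{00}\le2/3 .$$

Now set $r=B^{-t}$ with $0\le t\le T$. The symbol $\asymp$ will mean equality up to positive factors bounded above and below in terms of $d$ and $\nu$ alone. By (6.2) and induction on $j$,

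$$s_{je}\asymp B^{-\xi_{je}(t)},$$

where $\xi_{00}=0$, $\xi_{01}=t$, and

$$(6.6)\qquad2\xi_{je}=\xi_{j-1,0}+\min_{0\le k<\nu}\max\{kh_j,\ \delta_{j-1}-(k+1-e)h_j\},\qquad\delta_j=\xi_{j1}-\xi_{j0}.$$

We use (6.6) to define $\xi_{d1}$ as well.

Call the intervals $[ih_j,(i+1)h_j]$, $0\le i<J$, the "*pieces*" of level $j$. A piece is even or odd according to $i$.

(6.7) *For $1\le j\le d$, the number $\delta_{j-1}$ lies in $[0,Jh_j]$, and*

$$\delta_j=\tfrac12\operatorname{dist}(\delta_{j-1},\,2h_j\mathbb Z),\qquad 2(\xi_{j0}+\xi_{j1})=\xi_{j-1,0}+\xi_{j-1,1}.$$

*For fixed $t$ and $B\to\infty$, the pair $(\theta_{j0},\theta_{j1})$ tends to $(1,0)$ if $\delta_{j-1}$ is interior to an even piece, and to $(0,1)$ if it is interior to an odd piece. For $j=d$, only the first component is present.*

**Proof.** Write $\delta=\delta_{j-1}$ and $h=h_j$, and assume inductively that $\delta\in[0,Jh]$. In the interior of a piece, the minimum in (6.6) is attained at a single index, and at that index one argument of the maximum is strictly larger than the other. Direct comparison gives the following.

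| Range of $\delta$ | $e$ | Minimizing index | Larger argument | Value |
|---|---|---|---|---|
| $2kh<\delta<(2k+1)h$ | 0 | $k$ | first | $kh$ |
| $2kh<\delta<(2k+1)h$ | 1 | $k$ | second | $\delta-kh$ |
| $(2k+1)h<\delta<(2k+2)h$ | 0 | $k$ | second | $\delta-(k+1)h$ |
| $(2k+1)h<\delta<(2k+2)h$ | 1 | $k+1$ | first | $(k+1)h$ |

Subtracting and adding the values for $e=1$ and $e=0$ gives the two identities. They extend to the endpoints by continuity. In particular $0\le\delta_j\le h_j/2$, which equals $Jh_{j+1}$ for $j<d$, so the induction continues.

In (6.3), the weight of the minimizing index tends to 1. The accompanying factor tends to 1 or 0 according as the first or the second argument is larger. □

By (6.7), each of the $J$ pieces of level $j$ is mapped affinely onto $[0,h_j/2]$, with slope $\pm\frac12$. Hence $[0,T]$ is divided into $J^d$ consecutive intervals of equal length, which we call "*cells*". On the interior of a cell, every $\delta_{j-1}$ stays interior to one piece, whose parity we denote by $e_j$. At the $J^d+1$ endpoints of the cells, $\delta_d$ is alternately $0$ and $1/2$.

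(6.8) *Let $t$ be interior to a cell, and let $e\in\{0,1\}$. As $B\to\infty$,*

$$\omega_{0e}\to\begin{cases}2-2^{-d}&\text{if }e+e_1+\dots+e_d\text{ is even},\\ 2-2^{1-d}&\text{otherwise.}\end{cases}$$

*The two cases alternate from each cell to the next.*

**Proof.** Put $\omega_{d1}=0$ and read second indices modulo 2. By (6.4) and (6.7),

$$\omega_{j-1,e}=1+\tfrac12\,\omega_{j,\,e+e_j}+o(1).$$

Iterating gives

$$\omega_{0e}=2-2^{1-d}+2^{-d}\,\omega_{d,\,e+e_1+\dots+e_d}+o(1),$$

which proves the first assertion.

For two adjacent cells, let $j$ be the first level at which their pieces differ. The function $\delta_{j-1}$ is affine on the union of the cells and passes into an adjacent piece, so $e_j$ changes. By (6.7), $\delta_j$ is symmetric about the common endpoint of the cells, and so are all later $\delta$'s. Hence none of $e_{j+1},\dots,e_d$ changes. □

## 7. Lengths of Trajectories

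Say that a curve $\gamma$ "*follows the trajectory within the factor $\Lambda$*" on an interval of values of $r$ if there is a monotone function $\tau(r)$ such that, throughout the interval,

$$\Lambda^{-1}\le\frac{g_i[\gamma(\tau(r))]}{g_i[x(r)]}\le\Lambda,\qquad i=1,\dots,m .$$

This is a weak requirement. Since $x(r)$ minimizes $f-\sum u_i(r)g_i$, the ratios $c_i=g_i(x)/g_i[x(r)]$ satisfy

$$L(x,r)-L[x(r),r]\ \ge\ r\sum_i(c_i-1-\ln c_i).$$

Points that minimize $L(\cdot,r)$ to within $Cr$ therefore meet the requirement, with $\Lambda$ depending only on $C$.

(7.1) **Theorem 2:** *Let $d\ge2$, $\nu\ge2$ and $\Lambda\ge1$, and put $m=2d+1$, $n=1+(m-2)\nu$. For all sufficiently large $B$, the following hold.*

*(i) The optimality region of (6.1) is a segment of length one, and the orthogonal projection of $X^F$ onto its line is that segment. The projection of the primal trajectory has length at least $(\nu-1)^d/12$.*

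*(ii) If a curve made of polynomial arcs of degree at most $q$ follows that trajectory within the factor $\Lambda$ for $B^{-T}\le r\le1$, then it has at least $(2\nu-1)^d/(8q+1)$ arcs.*

*(iii) For a variant of (6.1) with $m+2$ constraints and $n+1$ variables, a component of the dual trajectory stays in $(0,1)$ and has total variation at least $(\nu-1)^d/12$.*

**Proof.** For (i), evaluate $z$ at the midpoints of the $J^d$ cells. By (6.8), the limiting values of $\omega_{00}$ alternate between two numbers in $[1,2]$ that differ by $2^{-d}$. On $[1,2]$, the derivative of $(1+2\omega)^{-1/2}$ has absolute value at least $5^{-3/2}>1/12$. By (6.5), for large $B$ the variation of $z(r)$ is at least

$$\frac{J^d-1}{12\cdot2^d}\ \ge\ \frac{(J-1)^d}{12\cdot 2^d}=\frac{(\nu-1)^d}{12}.$$

For (ii), the second identity in (6.7) gives

$$\frac{s_{d0}^4}{s_{d-1,0}\,s_{d-1,1}}\asymp B^{2\delta_d}.$$

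At the endpoints of the cells, the right side is alternately $1$ and $B$. At the corresponding points of $\gamma$, the ratio on the left changes by a factor of at most $\Lambda^6$. For large $B$, the polynomial

$$\Psi=g_{d0}^4-\sqrt B\;g_{d-1,0}\,g_{d-1,1}$$

therefore alternates in sign at $J^d+1$ successive points of $\gamma$. On any one arc, $\Psi$ is a polynomial of degree at most $8q$ in the parameter. That arc contains at most $8q+1$ of the points, which proves (ii).

For (iii), we use the device of example (7.3) in [12]. Add a variable $\zeta$ and the constraints $\zeta\ge0$ and $\zeta-Q_{01}\ge0$, and minimize $\zeta$. Assumption (1.2) still holds. Redefine $s_{01}=\zeta-Q_{01}$. Stationarity in $\zeta$ gives $r/\zeta+r/s_{01}=1$, so $r<s_{01}\le2r$. The other stationarity conditions keep their form, and (6.2)–(6.8) remain valid.

The multiplier of the constraint $\zeta\ge0$ is

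$$r/\zeta=1/(1+\omega_{01}).$$

On $[1,2]$, the derivative of $1/(1+\omega)$ has absolute value at least $1/9$. The argument for (i) now applies, with $e=1$ in (6.8). □

For fixed odd $m\ge5$ and fixed $q$, all three bounds are of order $n^{(m-1)/2}$. Linear programs admit a path-following method whose number of iterations is bounded in terms of $m$ alone, as shown by Allamigeon, Dadush, Loho, Natura, and Végh [2]. By (ii), under quadratic constraints there is not even a bound of the form $F(m)\,n^c$ with constant $c$, for any method that follows the trajectory in the above sense with a fixed factor and arcs of fixed degree. The examples have very large coefficients, so this does not conflict with bounds that depend on the size of the data and the required accuracy.

Two gaps remain. First, by (2.2), an affine function that is not constant on a primal trajectory takes each value there at most $E$ times. If its values lie in $[0,1]$, its variation is therefore at most $E=O(n^m)$ for fixed $m$. The worst-case exponent in (i) thus lies between $(m-1)/2$ and $m$, and we have not determined it. Second, for fixed $n$, Theorem 1 determines the order of the number of crossings, but places the total curvature only between the orders $m^{n-1}$ and $m^n$.
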